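# Forward-Pass Complexity of Stable Invariant Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable classifier that is invariant to $T$ transformations can have a generalization bound $\sqrt T$ times smaller than that of a non-invariant one. The usual way to build such a classifier evaluates a network on all $T$ transformed copies of the input. We ask how many of these evaluations are needed if invariance and stability must hold exactly. Consider a group that is much larger than the input dimension and that maps typical unit inputs to nearly orthogonal copies. We show that $T^{\theta^2+o(1)}$ evaluations are necessary and sufficient to retain a margin $\theta$ on these inputs. At the largest margin covered by the $\sqrt T$ guarantee, the cost is $T^{1/2+o(1)}$. The lower bound holds for arbitrary adaptive and nonlinear procedures, and the upper bound is attained by a rank-based pooling layer. For arbitrary finite orthogonal groups and arbitrary separated inputs, we determine the worst-case exponent asymptotically as the retained fraction of the margin tends to zero.

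## 1 Introduction

Bounds on the *generalization error* (GE) give one explanation of why invariance helps learning. Sokolić et al. (2017) consider classifiers that are invariant, are stable (their Jacobian has norm at most one), and have a large score on the training set. They bound the GE through the covering number of a base space instead of that of the input space. If the $T$ transformed copies of the base space are well separated, the main term of the bound improves by a factor $\sqrt T$.

All three properties can be obtained by training a stable network on augmented data and averaging it over the group, as the cyclic slice and pool layers of Dieleman et al. (2016) do. Each prediction then takes $T$ forward passes.

Several cheaper ways of enforcing invariance are known. Canonicalization uses one pass (Kaba et al., 2023), and frame averaging uses an input-dependent subset of the group (Puny et al., 2022). Dym et al. (2024) show that both can destroy continuity, and they construct small weighted frames that preserve it. Continuity is not enough for the GE bound, which depends on the ratio of the score to the Lipschitz constant. Sverdlov et al. (2026) compare the covering number bounds of canonicalized and group-averaged models.

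Closest in its measure of cost is the work of Tahmasebi and Weber (2026a). They consider linear averages with input-independent weights and show that exact invariance can require all $T$ terms, whereas approximate invariance requires $O(\log T)$. See also Tahmasebi and Weber (2026b) for symmetrization at test time.

To our knowledge, the cost of obtaining exact invariance while keeping both the Lipschitz constant and the margin has not been studied. We study it without restricting how the network is queried or how its outputs are combined.

Our arguments borrow from near neighbor search. Selection by Gaussian templates and lower bounds by hypercontractivity appear there in the work of Eshghi and Rajaram (2008), Becker et al. (2016) and Andoni et al. (2017). Those methods make the sets selected for two nearby points intersect, whereas we must also produce an output that is exactly 1-Lipschitz at every input and for every stable network. We also use the max filters of Cahill et al. (2022) and the integral of Sugeno (1974).

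### 1.1 Contributions

Our main result is, informally:

*If typical inputs have nearly orthogonal copies and the dimension is $T^{o(1)}$, then exact invariance and stability with margin $\theta$ cost $T^{\theta^2+o(1)}$ forward passes. On these inputs, the $\sqrt T$ gain in the GE bound never costs more than $T^{1/2+o(1)}$ passes, and at the largest margin it costs that many.*

The individual results are:

- A lower bound for all adaptive procedures, including those that query points outside the orbit of the input (Theorem 1);
- A non-adaptive pooling layer with the matching exponent (Theorem 2);
- A layer for all separated inputs, which retains a fraction $r$ of the margin with exponent $r^2/(2(1-r)^2)$, against a worst-case lower bound of $r^2/2$ (Theorem 3);
- A lower bound in terms of the dimension, which shows that for image translations every non-adaptive choice of copies must contain a constant fraction of them (Theorem 4).

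## 2 Problem Statement

We first express stability and score for two classes. We then define pooling layers and the inputs on which they are tested.

Throughout, $\mathcal T$ is a group of $T\ge16$ orthogonal maps of $\mathbb R^N$, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max(a,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Stable Classifier and its Margin

Sokolić et al. (2017) call a feature extractor $(f_1,f_2)$ stable if its Jacobian has spectral norm at most one. We read this as the 1-Lipschitz property. The score of a sample of the first class is $\sqrt2(f_1-f_2)$.

Put $f=(f_1-f_2)/\sqrt2$ and use labels $y=\pm1$. Then $f$ is 1-Lipschitz, and the score of $(x,y)$ is $2yf(x)$. Conversely, a 1-Lipschitz $f$ gives the stable extractor $(f,-f)/\sqrt2$ with this score.

We therefore call $f:\mathbb R^N\to\mathbb R$ *stable* if it is 1-Lipschitz, and we call $yf(x)$ its *margin*. A score $\gamma$ corresponds to a margin $\epsilon=\gamma/2$.

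### 2.2 Pooling Layers

**Definition 1 (Pooling layer).** A pooling layer with $k$ passes is a deterministic Borel procedure that receives $x\in\mathbb R^N$, evaluates a *backbone* $f$ at no more than $k$ adaptively chosen points of $\mathbb R^N$, and returns a number $F_f(x)$. For every stable $f$, the function $F_f$ must be stable and $\mathcal T$-invariant on all of $\mathbb R^N$.

**Definition 2 (Retained margin).** Let $\mathcal X$ be an invariant set and let $0<\theta\le\epsilon$. A layer *retains $\theta$ out of $\epsilon$ on $\mathcal X$* if, for every stable $f$, every $x\in\mathcal X$ and $y=\pm1$,
$$\min_{t\in\mathcal T}\,yf(tx)\ge\epsilon\quad\Longrightarrow\quad yF_f(x)\ge\theta .$$
The least number of passes of such a layer is denoted by $K(\mathcal X;\epsilon,\theta)$.

The left side is what training with data augmentation aims to achieve. Averaging over $\mathcal T$ shows that $K\le T$.

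When $\theta=\epsilon$, the pooled classifier has the same guarantees of stability, invariance and score as the full average. It therefore has the same GE bound. A layer may depend on $\mathcal T,\mathcal X,\epsilon,\theta$, but it sees the training data only through $f$.

### 2.3 Separated and Incoherent Inputs

The base space is usually unknown, so we ask a layer to work on one of the following large sets:
$$\mathcal S_\epsilon=\{x:\|x\|\le1,\ \|tx-x\|>2\epsilon\ \text{ for all }t\ne \mathrm{id}\},$$
$$\mathcal I_\mu=\{x:\|x\|=1,\ \langle tx,x\rangle\le\mu\ \text{ for all }t\ne \mathrm{id}\}.$$

The separation condition in Theorem 3 of Sokolić et al. (2017) places every input of norm at most one in $\mathcal S_\epsilon$. We have $\mathcal I_\mu\subseteq\mathcal S_\epsilon$ when $\mu>0$ and $\epsilon^2\le\frac12-\mu$.

At most $N+1$ vectors in $\mathbb R^N$ have pairwise negative inner products. Hence $\mathcal S_\epsilon$ is empty when $T>N+1$ and $\epsilon^2\ge\frac12$. For large groups, $1/\sqrt2$ is thus the limiting margin.

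Expanding the square gives
$$\Big\|\sum_{t\in S}tx\Big\|^2\le|S|+\mu|S|^2\qquad(x\in\mathcal I_\mu,\ S\subseteq\mathcal T).\tag{1}$$

Our lower bounds concern groups for which most unit vectors lie in $\mathcal I_\mu$.

**Definition 3 (Incoherent group).** Let $0<\mu\le1/100$. The group is *$\mu$-incoherent* if $|\operatorname{tr}t|\le\mu N/4$ for all $t\ne\mathrm{id}$, and $\mu^2N\ge C_0\log T$. Here $C_0$ is a sufficiently large absolute constant.

## 3 Cost of Stable Invariant Classifiers

In this section we bound $K$ from both sides. We use the following standard facts; see Vershynin (2018) for the first three.

- **Concentration.** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\tau$ with probability at most $2e^{-\tau^2/2}$. For a uniform unit vector in $\mathbb R^N$, the bound is $2e^{-cN\tau^2}$.
- **Hanson–Wright inequality.** Let $\tau\le1$. A quadratic form of operator norm at most one in $2N$ independent standard Gaussians deviates from its mean by more than $\tau N$ with probability at most $2e^{-c\tau^2N}$.
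- **Slepian's lemma.** For centered Gaussian vectors with given variances, increasing the covariances does not increase the expected maximum.
- **Hypercontractivity** (Nelson, 1973). If $X,X'$ are standard Gaussian vectors with correlation $\rho\in(0,1)$, then $\Pr(X\in A,\,X'\in A')\le(\Pr(X\in A)\Pr(X'\in A'))^{1/(1+\rho)}$.
- **Selection principle.** Suppose a continuous function on a convex set agrees at each point with one of finitely many 1-Lipschitz functions. Then it is 1-Lipschitz. Indeed, any convergent sequence has a subsequence on which one of these functions is active, and that function is also active at the limit. So all Dini derivatives along segments are bounded by one.

### 3.1 A Lower Bound for All Pooling Layers

**Theorem 1.** *Let $\mathcal T$ be $\mu$-incoherent, and let $\mu<\theta^2\le\epsilon^2\le\frac12-\mu$. Then*
$$K(\mathcal I_\mu;\epsilon,\theta)\ge\tfrac18\,T^{\theta^2-\mu}.$$

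*Proof.* Take a layer with $k\le T$ passes that retains $\theta$ out of $\epsilon$. We show that its runs on two nearby inputs must examine a common transformation, and then bound the probability of this event.

*Examined transformations.* Let $\bar x$ be the lexicographically first point of the orbit $\mathcal Tx$, and let
$$f_x(u)=(\epsilon-\operatorname{dist}(u,\mathcal Tx))_+ .$$
Let $U_\pm(x)$ be the set of points queried on input $\bar x$ with backbone $\pm f_x$. For $x\in\mathcal I_\mu$ put
$$S_\pm(x)=\{t:\ \langle u,tx\rangle\ge\|u\|/2\ \text{ for some nonzero }u\in U_\pm(x)\},$$
and put $S_\pm(x)=\emptyset$ otherwise.

If one query accounts for $s$ transformations, then (1) gives $s^2/4\le s+\mu s^2$, so $s\le4$. Hence $|S_\pm(x)|\le4k$.

The sets $U_\pm(x)$ depend only on the orbit, so $t\in S_\pm(x)$ if and only if $\mathrm{id}\in S_\pm(tx)$. For a uniform unit vector $x$, each $t$ therefore lies in $S_\pm(x)$ with probability at most $4k/T$.

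Set $\rho=1-2(\theta^2-\mu)\in(0,1)$. Let $X,W$ be independent standard Gaussian vectors, and put
$$X'=\rho X+\sqrt{1-\rho^2}\,W,\qquad x=X/\|X\|,\qquad x'=X'/\|X'\| .$$
Hypercontractivity and a union bound give
$$\Pr\big(S_+(x)\cap S_-(x')\ne\emptyset\big)\le T\,(4k/T)^{2/(1+\rho)}.\tag{2}$$

*A likely event.* We claim that, with probability at least $9/10$, the following hold:

(a) $x,x'\in\mathcal I_\mu$, $\ \langle tx,x'\rangle\le\mu$ for all $t\ne\mathrm{id}$, and $\|x-x'\|<2\theta$.

(b) If a point of $U_+(x)$ is at distance less than $\epsilon$ from $tx$ or from $tx'$, then $t\in S_+(x)$. The same holds for $U_-(x')$ and $S_-(x')$.

The means of $\langle tX,X\rangle$, $\langle tX',X'\rangle$ and $\langle tX,X'\rangle$ are $\operatorname{tr}t$, $\operatorname{tr}t$ and $\rho\operatorname{tr}t$. Except with probability $6Te^{-c\mu^2N}$, all these forms are within $\mu N/20$ of their means. This gives the first two parts of (a). It also gives $\langle x,x'\rangle>\rho-\mu$, and so $\|x-x'\|^2<4\theta^2-2\mu$.

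The set $U_+(x)$ is independent of $W$. Hence, except with probability $2T^2e^{-N/200}$,
$$|\langle u,tW\rangle|\le\|u\|\sqrt N/10\qquad\text{for all }u\in U_+(x),\ t\in\mathcal T .$$
If $v$ is a unit vector and $\|u-v\|<\epsilon$, then $u\ne0$ and
$$\langle u,v\rangle\ge\tfrac12\big(\|u\|^2+\tfrac12\big)\ge\|u\|/\sqrt2 .$$
For $v=tx$, this gives $t\in S_+(x)$ directly. For $v=tx'$, it gives $\langle u,tX'\rangle\ge0.7\|u\|\sqrt N$. Then $\rho\langle u,tX\rangle\ge0.6\|u\|\sqrt N$, and again $t\in S_+(x)$.

The second half of (b) follows by exchanging $X$ and $X'$. The failure probabilities sum to less than $1/10$ when $C_0$ is large, which proves the claim.

*A backbone that reproduces both runs.* Suppose that (a) and (b) hold and that $S_+(x)$ and $S_-(x')$ are disjoint. Define
$$f(u)=\sum_{t\in S_+(x)}(\epsilon-\|u-tx\|)_+-\sum_{t\in S_-(x')}(\epsilon-\|u-tx'\|)_+ .$$
By (a), the centers are at mutual distance at least $\sqrt{2-2\mu}>2\epsilon$, so $f$ is stable. By (b), $f$ agrees with $f_x$ on $U_+(x)$ and with $-f_{x'}$ on $U_-(x')$.

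With backbone $f$, the layer therefore repeats the two runs, and $F_f(\bar x)\ge\theta$ while $F_f(\bar x')\le-\theta$. Invariance gives $F_f(x)-F_f(x')\ge2\theta>\|x-x'\|$, which contradicts stability.

The left side of (2) is thus at least $1/2$. Hence $4k\ge T(2T)^{-(1+\rho)/2}\ge\frac12T^{\theta^2-\mu}$. ∎

### 3.2 Rank Pooling

We now construct layers. The first step removes the backbone from the problem.

**Lemma 1.** *Suppose that Borel maps $x\mapsto Q(x)\subseteq\mathcal T$, with $|Q(x)|\le k$, and $x\mapsto\Psi(x,B)$, for $B\subseteq\mathcal T$, satisfy:*

1. *$\Psi(\cdot,B)$ is 1-Lipschitz on $\mathbb R^N$;*
2. *$\Psi(tx,B)=\Psi(x,Bt)$;*
3. *$\Psi(x,B)=\Psi(x,B\cap Q(x))$;*
4. *$\Psi(x,\mathcal T)\ge\theta$ and $\Psi(x,\emptyset)\le-\theta$ for $x\in\mathcal X$.*

*Then $K(\mathcal X;\epsilon,\theta)\le k$ for every $\epsilon\ge\theta$.*

*Proof.* With $\min\emptyset=+\infty$, take the Sugeno-type integral
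$$F_f(x)=\max_{B\subseteq\mathcal T}\ \min\Big\{\Psi(x,B),\ \min_{t\in B}f(tx)\Big\}.\tag{3}$$
It is a maximum of minima of 1-Lipschitz functions, so it is stable. It is invariant by property 2.

By property 3, replacing $B$ with $B\cap Q(x)$ cannot decrease a term. So only the values $f(tx)$ with $t\in Q(x)$ are needed.

Let $x\in\mathcal X$. If $f\ge\epsilon$ on $\mathcal Tx$, then the term $B=\mathcal T$ is at least $\theta$. If $f\le-\epsilon$ on $\mathcal Tx$, then every term is at most $-\theta$. ∎

We build $\Psi$ in $\mathbb R^n$, where $n=N$ or $n=N+1$. In the second case, $\mathcal T$ fixes the last coordinate. Choose integers $J\ge1$ and $1\le q\le TJ$, and set
$$L=\log(TJ),\qquad R=\sqrt{2L},\qquad \Delta=C\sqrt{\log(2+R)},\qquad\delta=\Delta/R,$$
with $C$ large.

Take $2n$ batches of $J$ templates $Z_{ij}\in\mathbb R^n$. The *responses* of batch $i$ to a point $z$ are the $TJ$ numbers $\langle Z_{ij},tz\rangle$. Let $a_{i,s}(z)$ be the mean of the $s$ largest responses. Let $w_s(z)$ be its expectation when the templates are independent standard Gaussian vectors.

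**Lemma 2.** *We have $0\le w_s(z)\le\|z\|\sqrt{2\log(TJ/s)}$. Moreover, the templates can be chosen so that*
$$\Big|\frac1n\sum_{i\in I}a_{i,s}(z)-w_s(z)\Big|\le\Delta\|z\|\tag{4}$$
*for all $z\in\mathbb R^n$, all sets $I$ of $n$ batches, and $s\in\{1,q\}$.*

*Proof.* The mean of the top responses is at least the mean of all responses, so $w_s\ge0$. For $\beta>0$, convexity gives $e^{\beta a_{i,s}(z)}\le s^{-1}\sum_{j,t}e^{\beta\langle Z_{ij},tz\rangle}$. By Jensen's inequality,
$$w_s(z)\le\beta^{-1}\log(TJ/s)+\beta\|z\|^2/2 .$$
Optimizing over $\beta$ proves the first claim.

Write $h(z)$ for the average in (4). For unit $z$, it is an $n^{-1/2}$-Lipschitz function of the templates. Let $\zeta=1/(2+R)$, and take a $\zeta$-net of the unit sphere with at most $(3/\zeta)^n$ points. There are at most $4^n$ sets $I$. By concentration and a union bound, some choice of templates satisfies
$$|h-w_s|\le\tau:=C\sqrt{\log(2+R)}$$
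on the net, for all $I$ and both values of $s$.

Both $h$ and $w_s$ are convex and positively homogeneous. The Lipschitz constant of each is therefore at most its maximum on the unit sphere. For $w_s$ this maximum is at most $R$. For $h$ the maximum $H$ satisfies $H\le R+\tau+\zeta H$, so $H\le2(R+\tau)$.

On the whole sphere we obtain $|h-w_s|\le\tau+\zeta(H+R)\le2\tau+3\le\Delta$. ∎

Fix such templates. For $B\subseteq\mathcal T$ define
$$\lambda_i(z,B)=\max\Big\{\text{the $q$-th largest response of batch $i$},\ \ \max_{j,\;t\in B}\langle Z_{ij},tz\rangle\Big\},$$
$$\Lambda(z,B)=\frac1{R+\Delta}\Big(\max_{|I|=n}\frac1n\sum_{i\in I}\lambda_i(z,B)\Big)_+,\qquad D(z,B)=\sqrt{\|z\|^2-\Lambda(z,B)^2}.$$
One may think of $D(z,B)$ as the distance from $z$ to the templates associated with $B$. It is non-increasing in $B$, and $D(tz,B)=D(z,Bt)$.

Let $Q(z)$ consist of the transformations that occur among the $q$ largest responses of some batch, with ties broken in a fixed order. Then $|Q(z)|\le2nq$. Both $D(z,B)$ and $D(z,B^c)$ depend on $B$ only through $B\cap Q(z)$.

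**Lemma 3.** *The function $D(\cdot,B)$ is well defined and 1-Lipschitz. Moreover,*
$$D(z,\emptyset)^2\ge\|z\|^2\Big(\frac{\log q}{L}-2\delta\Big),\tag{5}$$
$$\min\{D(z,B),D(z,B^c)\}^2\le(1+4\delta)\|z\|^2-w_1(z)^2/R^2.\tag{6}$$

*Proof.* The function $\Lambda(\cdot,B)$ is continuous. At each $z$ it equals $\langle v,z\rangle$, where $v$ is zero or one of the finitely many vectors
$$v=\frac1{n(R+\Delta)}\sum_{i\in I}t_i^{-1}Z_{ij_i},\qquad |I|=n .$$
Lemma 2 with $s=1$ gives $\langle v,u\rangle\le\|u\|$ for all $u$, so $\|v\|\le1$. Hence $z\mapsto(\|z\|^2-\langle v,z\rangle^2)^{1/2}$ is a seminorm bounded by $\|z\|$, and is 1-Lipschitz. The selection principle proves the first claim.

Since $\lambda_i(z,\emptyset)\le a_{i,q}(z)$, Lemma 2 gives
$$\Lambda(z,\emptyset)\le\|z\|\min\Big\{1,\ \sqrt{1-(\log q)/L}+\delta\Big\}.$$
Squaring yields (5).

For each $i$, one of $\lambda_i(z,B)$ and $\lambda_i(z,B^c)$ equals $a_{i,1}(z)$. One of the two sets attains this value in at least $n$ batches. For that set, (4) gives
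$$\Lambda\ge\frac{w_1(z)-\Delta\|z\|}{R+\Delta}\ge\frac{w_1(z)}R-2\delta\|z\| .$$
As $\Lambda\ge0$ and $0\le w_1(z)\le R\|z\|$, this implies (6). ∎

For $\eta>0$, call $z$ *$\eta$-saturated* if $\min\{D(z,B),D(z,B^c)\}\le\eta$ for every $B$. Put
$$\Psi_0(z,B)=(D(z,B^c)-\eta)_+-(D(z,B)-\eta)_+ .\tag{7}$$
At a saturated point at most one of the two terms is nonzero, so their Lipschitz constants do not add. This is what gives the exact exponent. At such a point $D(z,\mathcal T)\le\eta$ as well, and therefore
$$\Psi_0(z,\mathcal T)=-\Psi_0(z,\emptyset)=(D(z,\emptyset)-\eta)_+ .\tag{8}$$

By (6), saturation follows from a lower bound on $w_1$.

**Lemma 4.** *Let $0\le\kappa\le\|z\|^2$. Suppose that $T'$ elements of $\mathcal T$ satisfy $\langle tz,t'z\rangle\le\kappa$ for all distinct $t,t'$ among them. Then*
$$w_1(z)\ge\sqrt{2\kappa\log J}+\sqrt{2(\|z\|^2-\kappa)\log T'}-C\|z\| .$$

*Proof.* Restrict the maximum to these elements. By Slepian's lemma, its expectation is at least that of
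$$\max_{j,t}\big(\sqrt\kappa\,\xi_j+\sqrt{\|z\|^2-\kappa}\;\xi_{jt}\big),$$
where all the $\xi$ are independent standard Gaussians. First choose $j$ to maximize $\xi_j$, and then choose $t$ to maximize $\xi_{jt}$. The expected maximum of $m$ independent standard Gaussians is at least $\sqrt{2\log m}-C$, which gives the claim. ∎

### 3.3 Upper Bounds

The next two theorems hold for every finite orthogonal group. In their proofs we may assume that the input set is nonempty. We may also assume $q\le T$, since otherwise the full average meets the stated bound.

**Theorem 2.** *Let $0<\mu\le1$ and $0<\theta\le\epsilon\le1$. Then*
$$K(\mathcal I_\mu;\epsilon,\theta)\le4N\,T^{\theta^2+C\alpha},\qquad \alpha=\mu^{1/4}+\Big(\frac{\log\log T}{\log T}\Big)^{1/4}.$$

*Proof.* By enlarging $\mu$, we may assume $\mu\ge1/\log T$. Take $n=N$ and $J=1$, so that $\delta\le C\alpha^2$. Let $\mathcal C$ be the convex hull of $\mathcal I_\mu$. It is compact and invariant. We show that every $z\in\mathcal C$ is $\eta$-saturated with $\eta=C\alpha$.

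Put $\kappa=\sqrt{2\mu}$. If $\|z\|^2\le\kappa$, the claim follows from $D\le\|z\|$.

Otherwise let $S=\{t:\langle tz,z\rangle>\kappa\}$, which contains the identity. By convexity, (1) holds on $\mathcal C$. Hence $\kappa^2|S|^2\le|S|+\mu|S|^2$, that is, $|S|\le1/\mu$.

Repeatedly choose a remaining element $t$ and discard $tS$. This produces $T'\ge\mu T\ge T/\log T$ elements that satisfy the hypothesis of Lemma 4. Therefore
$$w_1(z)^2/R^2\ge\|z\|^2-\kappa-\frac{\log\log T}{\log T}-\frac CR\ge\|z\|^2-C\alpha^2 .$$
The claim follows from (6).

Let $\pi$ be the nearest-point projection onto $\mathcal C$. It is 1-Lipschitz, commutes with $\mathcal T$, and fixes $\mathcal I_\mu$ pointwise. Define
$$\Psi(x,B)=\Psi_0(\pi x,B),$$
and query the copies $tx$ with $t\in Q(\pi x)$. By saturation and the selection principle, $\Psi_0(\cdot,B)$ is 1-Lipschitz on $\mathcal C$. So properties 1–3 of Lemma 1 hold.

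Take $q=\lceil T^{(\theta+\eta)^2+2\delta}\rceil$. Then (5) gives $D(x,\emptyset)\ge\theta+\eta$ on $\mathcal I_\mu$, and (8) gives property 4. The number of passes is at most $2Nq\le4NT^{\theta^2+C\alpha}$. ∎

Larger batches handle orbits that are separated but strongly correlated.

**Theorem 3.** *Fix $0<\epsilon<1/\sqrt2$ and $0<r<1$. As $T\to\infty$, uniformly in $N$ and $\mathcal T$,*
$$K(\mathcal S_\epsilon;\epsilon,r\epsilon)\le N\,T^{\frac{r^2}{2(1-r)^2}+o(1)} .$$
*Conversely, for fixed $0<r\le1$ and $\mu$-incoherent groups with $\mu\to0$ and $T\to\infty$,*
$$K(\mathcal S_\epsilon;\epsilon,r\epsilon)\ge T^{r^2/2-o(1)} .$$

*Proof.* Put $\theta=r\epsilon$ and $\sigma^2=2(\epsilon-\theta)^2$. Fix $b\ge1$, and lift each $x$ to $z=(x,b)\in\mathbb R^{N+1}$. Choose $J=\lceil T^{(b^2+4)/\sigma^2-1}\rceil$, so that
$$0\le L-(b^2+4)\sigma^{-2}\log T\le\log2 .$$

Let $\chi(x)=(\theta-\operatorname{dist}(x,\mathcal S_\epsilon))_+$. This function is invariant and 1-Lipschitz.

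Suppose $\chi(x)>0$. Then $\|z\|^2\le b^2+4$, and the copies of $z$ are pairwise at least $2(\epsilon-\theta)$ apart. Their inner products are thus at most
$$\|z\|^2-\sigma^2\le\kappa:=\|z\|^2(\log J)/L .$$
Lemma 4 with $T'=T$ gives $w_1(z)\ge(R-C)\|z\|$. By (6), $z$ is $\eta$-saturated with $\eta^2=C\delta(b^2+4)$.

Let $\Psi(x,B)$ be $\Psi_0(z,B)$ clipped to the interval $[-\chi(x),\chi(x)]$. It is continuous, and at each point it equals one of
$$\chi(x),\qquad-\chi(x),\qquad(D(z,B^c)-\eta)_+,\qquad-(D(z,B)-\eta)_+ .$$
Hence it is 1-Lipschitz, and properties 1–3 of Lemma 1 hold. By (5) and (8), property 4 holds for
$$q=\Big\lceil\exp\Big(L\big((\theta+\eta)^2/b^2+2\delta\big)\Big)\Big\rceil .$$

For fixed $b$, both $\delta$ and $\eta$ tend to zero as $T\to\infty$, independently of $N$ and $\mathcal T$. The number of passes is therefore at most
$$2(N+1)q\le N\,T^{(1+4/b^2)\theta^2/\sigma^2+o(1)} .$$
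Since $b$ is arbitrary, the upper bound follows.

For the converse, put $\epsilon_0^2=\frac12-\mu$. For small $\mu$, the set $(\epsilon/\epsilon_0)\mathcal I_\mu$ is contained in $\mathcal S_\epsilon$. Scaling the inputs and both margins by the same factor does not change $K$. Now apply Theorem 1 with margins $\epsilon_0$ and $r\epsilon_0$. ∎

Taking $r=1/2$ shows that, for every group, $NT^{1/2+o(1)}$ passes retain half of the margin on all separated inputs.

### 3.4 Dependence on the Dimension

Call a layer a *slicing layer* if it queries only copies $tx$ of the input, chosen without looking at the backbone. The layers constructed above are of this kind. The next result shows that they need a factor close to $N$.

**Theorem 4.** *Let $\mathcal T$ be $\mu$-incoherent, and let $0<\theta\le\epsilon\le1/3$. If a slicing layer with $k\le T/2$ passes retains $\theta$ out of $\epsilon$ on $\mathcal I_\mu$, then*
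$$k\log(eT/k)\ge c\,\theta^2N .$$

*Proof.* Running the layer on $\bar x$ instead of $x$ does not change its output. Let $Q(x)$ be the set of $t$ for which $tx$ is then queried. As in Theorem 1, $\Pr(t\in Q(x))\le k/T$ for a uniform unit vector $x$.

Put $s(x)=\frac12\min_{t\ne\mathrm{id}}\|tx-x\|$. If $s(x)>\epsilon$, then by Lipschitz extension some stable backbone has $f(tx)=\epsilon$ for $t\in B$ and $f(tx)=-\epsilon$ for $t\notin B$. The output on such a backbone depends only on $x$ and $B\cap Q(x)$. If $x'$ is close enough to $x$, one backbone serves both inputs, so the two outputs differ by at most $\|x-x'\|$.

Let $\Psi(x,B)$ be this output clipped at $\pm\min\{\theta,s(x)-\epsilon\}$, and set $\Psi(x,B)=0$ where $s(x)\le\epsilon$. Since $s$ is 1-Lipschitz, $\Psi(\cdot,B)$ is 1-Lipschitz on $\mathbb R^N$.

Let $M(B)$ be its mean over the unit sphere. On $\mathcal I_\mu$ we have $s\ge0.7$, so $\Psi(x,\mathcal T)=\theta$ and $\Psi(x,\emptyset)=-\theta$ there. The Hanson–Wright estimate in the proof of Theorem 1 shows that $\mathcal I_\mu$ has measure at least $9/10$. Hence $M(\mathcal T)-M(\emptyset)\ge\theta$.

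Draw independent uniform unit vectors $x_1,x_2,\dots$. Set $B_0=\mathcal T$ and $B_i=B_{i-1}\cap Q(x_i)$. Then $\mathbb E|B_i|\le k2^{1-i}$ for $i\ge1$, so almost surely $B_i$ is eventually empty.

The vector $x_i$ is independent of $B_{i-1}$, and $\Psi(x_i,B_{i-1})=\Psi(x_i,B_i)$. Thus
$$\theta\le\sum_{i\ge1}\mathbb E\big[M(B_{i-1})-M(B_i)\big]=\sum_{i\ge1}\mathbb E\big[\Psi(x_i,B_i)-M(B_i)\big].$$

By concentration, the expected maximum of $\Psi(x,B)-M(B)$ over $m$ fixed sets $B$ is at most $C\sqrt{(\log m)/N}$. The set $B_1$ has at most $(eT/k)^k$ possible values. Given $B_{i-1}$, the set $B_i$ has at most $2^{|B_{i-1}|}$ possible values. Therefore
$$\theta\le C\sqrt{\frac{k\log(eT/k)}N}+C\sum_{i\ge2}\sqrt{\frac{k\,2^{2-i}}N},$$
and the claim follows. ∎

**Remark 1.** Take $\mu$-incoherent groups with $\mu\to0$ and $N=T^{o(1)}$. For fixed $0<\theta\le\epsilon<1/\sqrt2$, Theorems 1 and 2 give
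$$K(\mathcal I_\mu;\epsilon,\theta)=T^{\theta^2+o(1)} .$$
At the limiting margin $\epsilon^2=\frac12-\mu$, they give $K(\mathcal I_\mu;\epsilon,\epsilon)=T^{1/2+o(1)}$.

### 3.5 Illustration

We consider $p\times p$ images, so that $N=p^2$, and groups that permute the pixels. The trace of such a transformation is its number of fixed pixels.

**Example where most passes can be skipped.** Let $p$ be a large prime. For each polynomial $P$ over $\mathbb F_p$ of degree less than $\lceil\sqrt p\rceil$, shift row $i$ cyclically by $P(i)$. These shears form a group of order $T=p^{\lceil\sqrt p\rceil}$.

A nonzero $P$ has at most $\sqrt p$ roots, so the corresponding trace is at most $N/\sqrt p$. The group is therefore $\mu$-incoherent with $\mu=4/\sqrt p$, and Remark 1 applies. Keeping a margin of $1/2$ in full costs $T^{1/4+o(1)}$ passes. Keeping the limiting margin costs $T^{1/2+o(1)}$ passes.

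**Example where a constant fraction is needed.** Take the translation group ($T=N$) or the trans-rotation group ($T=4N$) considered by Sokolić et al. (2017). A nonidentity element fixes at most four pixels, so both groups are $(1/100)$-incoherent for large $p$.

By Theorem 4, for $\theta\le\epsilon\le1/3$, every slicing layer evaluates at least $c(\theta)T$ copies, where $c(\theta)>0$ depends only on $\theta$. For these groups, full slicing is optimal among slicing layers up to a constant factor.

## 4 Rank Pooling in CNNs

The results apply to any stable backbone. We describe what they mean for a convolutional neural network (CNN).

**Architecture.** The slice layer is replaced by one that keeps only the copies that best match fixed random templates. The pool layer is replaced by (3). Since $\Psi$ is non-decreasing in $B$, it suffices to sort the $k$ outputs of the CNN and examine their upper level sets, including the empty set. Invariance and stability hold at every input, even if its copies coincide. Only the margin guarantee requires separation.

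**Several classes.** For each class $y$, apply (3) to the stable function $(f_y-\max_{j\ne y}f_j)/\sqrt2$, and call the result $F_y$. All classes use the same passes.

Our functions $\Psi$ are monotone and satisfy $\Psi(x,B^c)=-\Psi(x,B)$. They cannot be positive on two disjoint sets, so at most one $F_y(x)$ is positive. The vector $((F_y)_+)_y$ is therefore stable and invariant. Its guaranteed score is $\sqrt2\,\theta$, compared with $2\theta$ for two classes.

## 5 Discussion and Conclusion

We have determined the exponent of the number of forward passes needed to make a stable network exactly invariant, exactly stable and of prescribed margin, for large incoherent groups on their typical inputs. The exponent is the square of the margin. In this setting, the GE bound obtained by averaging over $T$ copies is available from $T^{1/2+o(1)}$ copies, and at the limiting margin no procedure can use fewer.

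Three questions remain open. First, for general separated inputs our exponents agree only asymptotically as $r\to0$. We have not shown that $NT^{1/2+o(1)}$ passes retain the entire margin on all of $\mathcal S_\epsilon$. Second, our bounds leave a polynomial gap when $T$ is a fixed power of $N$ greater than one. Third, we count only evaluations of the backbone. The selection step, as described, computes template responses for the whole group, so a saving in total running time would also require a fast search over the group.

## References

A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

A. Becker, L. Ducas, N. Gama and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.

J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.

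S. Dieleman, J. De Fauw and K. Kavukcuoglu. Exploiting cyclic symmetry in convolutional neural networks. *ICML*, 2016.

N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

K. Eshghi and S. Rajaram. Locality sensitive hash functions based on concomitant rank order statistics. *KDD*, 2008.

S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12:211–227, 1973.

O. Puny, M. Atzmon, H. Ben-Hamu, I. Misra, A. Grover, E. J. Smith and Y. Lipman. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.

J. Sokolić, R. Giryes, G. Sapiro and M. R. D. Rodrigues. Generalization error of invariant classifiers. *AISTATS*, 2017.

M. Sugeno. *Theory of Fuzzy Integrals and Its Applications*. PhD thesis, Tokyo Institute of Technology, 1974.

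Y. Sverdlov, B. Friedman, S. Hordan and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.

B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. *ICLR*, 2026a. arXiv:2512.11855.

B. Tahmasebi and M. Weber. Test-time symmetrization: scaling laws for model-agnostic learning under structure. arXiv:2611.24032, 2026b.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
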